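\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip,natbib,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Expl}{\mathrm{Expl}}
\newcommand{\uExpl}{\underline{\mathrm{Expl}}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{Soundness of depth-limited search at average beliefs\\ in imperfect-information games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper examines CFR-AVG, the search procedure introduced with ReBeL by \cite{BBLG20}, which evaluates the leaves of a depth-limited zero-sum game at the beliefs of the average policy. That work states a convergence theorem for a version whose value function takes two beliefs, runs a modified version that takes one, and leaves the soundness of the modified version open. We prove that: (i) the modified version is unsound, as its exploitability with exact leaf values stays above a constant for almost every game in an open set of $4\times2$ matrix games; (ii) the two-belief version is unsound as well, on a two-stage game whose leaf equilibrium is unique at every belief; and (iii) the modified version becomes sound in every game once the leaf subgames are entropy-regularized at a temperature of order $t^{-1/2}$. Its exploitability is then $O(t^{-1/2})$ at every iteration $t$, with no re-solving gadget. A lower bound shows that the price of a small temperature in our estimate is tight up to a logarithm.
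\end{abstract}

\section{Introduction}

Reinforcement learning combined with search looks a few moves ahead and replaces the rest of the game by a learnt value function. Under imperfect information, the value of a leaf depends on the beliefs of the players, and these depend on the policies that the search is still computing. One must therefore decide at which beliefs the value function is queried. A general account of this problem is given in \cite{KSLRSH23}.

The standard choice is CFR-D, due to \cite{BJB14}. It runs counterfactual regret minimization (CFR, \citealp{ZJBP07}) on the searched part of the tree, called the trunk, and queries the leaves at the beliefs of the \emph{current} iterate. The average iterate has exploitability $O(T^{-1/2})$ after $T$ iterations. This guarantee underlies DeepStack \citep{M17} and Student of Games \citep{S23}. The current iterates need not converge, however, so the value network has to be accurate at beliefs far from equilibrium. Moreover, safe play below the trunk needs an additional mechanism, such as a re-solving gadget; see \cite{KLS26} for recent work on these. \cite{SDLWKB23} showed that such mechanisms can be dropped for exact equilibria of suitably regularized games.

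\cite{BBLG20} proposed to query the leaves at the beliefs of the \emph{average} iterate, and called the method CFR-AVG. These beliefs move slowly, and if the method is sound, they approach equilibrium beliefs. Appendix I of their paper contains two versions. The first solves the leaf subgames at the average beliefs and evaluates the solutions at the current beliefs, and their Theorem 5 asserts an $O(T^{-1/2})$ bound for it. Since this calls for a network with two belief inputs, their experiments use a modified version. It queries the network at the average beliefs only, and passes to CFR the difference $tv_t-(t-1)v_{t-1}$ formed from consecutive outputs. They ask whether this modified version is sound. To our knowledge, the question has remained open, and the guarantees cited above do not cover it.

Our first result answers the question in the negative (Theorem \ref{thm:modified}). In a small matrix game with exact leaf values, every iterate of modified CFR-AVG gives a constant probability to strictly dominated actions. The failure does not depend on tie-breaking, on the averaging weights or on the order of the updates, and it survives almost every small perturbation of the payoffs.

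Our second result shows that returning to the two-belief version does not restore soundness (Theorem \ref{thm:original}). We give a two-stage game in which the leaf equilibrium is unique and is an affine function of the trunk strategies, while the average iterate stays a constant distance away from equilibrium. The convergence theorem stated in \cite{BBLG20} therefore does not hold for general games.

Our third result is a repair (Theorem \ref{thm:sound}). We keep modified CFR-AVG as it is and add an entropy bonus below the trunk. With temperature $\tau$, the exploitability after $T$ iterations is
\[
O\Big(\frac1{\sqrt T}+\tau+\frac1{\tau T}\Big),
\]
with a constant polynomial in the size of the game. An annealed temperature attains the rate $T^{-1/2}$ of CFR-D for all $T$ at once. The conclusion is stronger than the one for CFR-D in two respects: the bound applies to the very profile at which the leaves are queried, and it applies when this profile is completed by the leaf solution at its own beliefs. Theorem \ref{thm:tight} shows that the term $1/(\tau T)$ is necessary up to a factor $\log(1/\tau)$.

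Several ingredients have precedents. Querying gradients at the running average is the anytime online-to-batch conversion of \cite{C19} for convex minimization, and \cite{JRGS20} use the Bregman terms that it produces to absorb gradient differences. Our basic identity is a discrete analogue of the dissipation inequalities for stable population games in \cite{HS09} and \cite{FS13}. The regularizer is the dilated entropy of \cite{HGPS10}, used for smoothing as in \cite{N05}, and the schedule $t^{-1/2}$ is that of the conditional gradient method of \cite{YFLC18}. Our first counterexample is related to the failure of conditional gradients on nonsmooth objectives \citep{N18} and to the survival of dominated strategies in \cite{BH06}.

Section \ref{sec:formulation} defines the leaf values and the search procedures. Section \ref{sec:unsound} presents the two counterexamples. The regularized algorithm, its convergence and the lower bound are the subject of Section \ref{sec:sound}, and Section \ref{sec:conclusion} lists the questions that remain.

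\section{Problem Formulation}\label{sec:formulation}

\subsection{Trunk and Continuation}

Consider a finite two-player zero-sum game with perfect recall. An information set $I$ has action set $\Ac_I$. A \emph{sequence} is either the empty sequence of one of the players or a pair $Ia$ with $a\in\Ac_I$. We write $N$ for the total number of sequences and $p(I)$ for the last sequence of the owner of $I$ before $I$. A profile $\zeta=(\zeta^1,\zeta^2)$ lists, for each sequence, the probability that its owner takes all the actions leading up to and including it. The expected payoff of player 1 is $\ip{\zeta^1}{A\zeta^2}$, where the matrix $A$ includes the chance probabilities. Set
\begin{align}\label{eq:g}
g(\zeta):=(A\zeta^2,-A^{\top}\zeta^1),\qquad\text{so that}\qquad \ip{g(\zeta)}{\zeta'}=-\ip{g(\zeta')}{\zeta}.
\end{align}
The exploitability of $\zeta$ is $\Expl(\zeta):=\max_{\zeta'}\ip{g(\zeta)}{\zeta'}$. It vanishes exactly at Nash equilibria.

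The information sets are divided into those of the \emph{trunk} and those of the \emph{continuation} $\Cc$, and no set in $\Cc$ precedes a trunk set. The trunk sequences are the two empty sequences and the pairs $Ia$ with $I\notin\Cc$. A \emph{trunk profile} $z$ is the restriction of a profile to the trunk sequences. A \emph{continuation policy} $\sigma$ assigns a distribution $\sigma_I$ on $\Ac_I$ to each $I\in\Cc$. Together they determine a profile $z\circ\sigma$. Our lower bounds concern
\[
\uExpl(z):=\min_\sigma\Expl(z\circ\sigma),
\]
and hence apply however the agent plays below the trunk.

\subsection{Leaf Values}

Let $\Ent$ denote the Shannon entropy. Given a profile $\zeta$ and a temperature $\tau\ge0$, define by backward induction, for all sequences $s$ and all $I\in\Cc$,
\begin{align}\label{eq:backup}
Q(s):=g(\zeta)_s+\sum_{I\in\Cc:\,p(I)=s}V(I),\qquad
V(I):=\max_{\pi}\Big\{\sum_{a\in\Ac_I}\pi(a)Q(Ia)+\tau\Ent(\pi)\Big\},
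\end{align}
where $\pi$ ranges over the distributions on $\Ac_I$.

\begin{Definition}\label{def:solution}
A continuation policy $\sigma$ is a \emph{$\tau$-solution at $z$} if, for $\zeta=z\circ\sigma$, each $\sigma_I$ attains the maximum in \eqref{eq:backup}. The \emph{leaf value vector} $F_\tau(z)$ is then the restriction of $Q$ to the trunk sequences.
\end{Definition}

Solutions exist by Kakutani's theorem. If there are several, any one may be used. At $\tau=0$, a solution is an equilibrium of the leaf subgames in which both players best respond at every information set. The vector $F_0(z)$ collects the resulting counterfactual values, together with the payoffs of the plays that end inside the trunk. These are the \emph{exact} leaf values that a value network is meant to approximate. When the trunk is cut along public states, the computation splits over the leaf public states. Each part depends only on $\tau$ and on the reach probabilities of the two players at that state.

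For $\zeta'=z'\circ\sigma'$, introduce
\[
\psi(\zeta'):=\sum_{I\in\Cc}\zeta'_{p(I)}\Ent(\sigma'_I)\in[0,N],\qquad
K(\zeta'\|\sigma):=\sum_{I\in\Cc}\zeta'_{p(I)}\KL(\sigma'_I\|\sigma_I)\ge0.
\]
The next lemma is the usual performance difference identity for entropy-regularized control.

\begin{Lemma}\label{lem:pdl}
Let $\tau>0$, let $\sigma$ be a $\tau$-solution at $z$, and let $\zeta=z\circ\sigma$. For every profile $\zeta'=z'\circ\sigma'$,
\begin{align}\label{eq:pdl}
\ip{F_\tau(z)}{z'}=\ip{g(\zeta)}{\zeta'}+\tau\psi(\zeta')+\tau K(\zeta'\|\sigma).
\end{align}
In particular, $\ip{F_\tau(z)}{z}=\tau\psi(\zeta)$ and $\Expl(\zeta)\le\max_{z'}\ip{F_\tau(z)}{z'}$.
\end{Lemma}
\textbf{Proof.} Multiply the first equation of \eqref{eq:backup} by $\zeta'_s$ and sum over all sequences. This gives
\[
\ip{F_\tau(z)}{z'}+\sum_{I\in\Cc}\zeta'_{p(I)}\sum_a\sigma'_I(a)Q(Ia)=\ip{g(\zeta)}{\zeta'}+\sum_{I\in\Cc}\zeta'_{p(I)}V(I).
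\]
The maximizer in \eqref{eq:backup} is the Gibbs distribution, so $Q(Ia)=V(I)+\tau\log\sigma_I(a)$. The inner sum on the left therefore equals $V(I)-\tau\Ent(\sigma'_I)-\tau\KL(\sigma'_I\|\sigma_I)$, which proves \eqref{eq:pdl}. The last two claims follow from $\ip{g(\zeta)}{\zeta}=0$ and $\psi,K\ge0$. \eop

\subsection{Three Search Procedures}

All procedures run CFR on the trunk. At iteration $t$, CFR holds a distribution $\pi_t(\cdot|I)$ at each trunk information set, and these define a trunk profile $z_t$. It receives a vector $r_t$ indexed by the trunk sequences and computes
\[
q_t(s):=r_t(s)+\sum_{I\notin\Cc:\,p(I)=s}\sum_a\pi_t(a|I)q_t(Ia),\qquad
d_t(Ia):=q_t(Ia)-\sum_b\pi_t(b|I)q_t(Ib).
\]
The regrets are $R_t:=d_1+\dots+d_t$. Regret matching \citep{HM00} takes $\pi_{t+1}(a|I)$ proportional to $R_t(Ia)^+$. It takes the uniform distribution if no regret at $I$ is positive, and in particular at the first iteration. We record the standard bound of \cite{ZJBP07} in a form that allows unbounded feedback.

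\begin{Lemma}\label{lem:cfr}
For any vectors $r_t$ and any trunk information set $I$, the quantity $\|R_t(I\cdot)^+\|_2^2$ is nondecreasing in $t$ and at most $|\Ac_I|\sum_{j\le t}\|r_j\|_1^2$. Moreover,
\begin{align}\label{eq:cfr}
\max_z\sum_{t=1}^T\ip{r_t}{z-z_t}\le N\Big(\sum_{t=1}^T\|r_t\|_1^2\Big)^{1/2}.
\end{align}
\end{Lemma}
\textbf{Proof.} The function $R\mapsto\|R^+\|_2^2$ is convex, and its gradient $2R^+$ is $2$-Lipschitz. Since $R_{t-1}(I\cdot)^+$ is orthogonal to $d_t(I\cdot)$, the increment of this function at iteration $t$ lies in $[0,\|d_t(I\cdot)\|_2^2]$. Different actions at $I$ lead to disjoint sets of sequences, so $|d_t(Ia)|\le\|r_t\|_1$. This proves the first claim. Multiplying the definition of $q_t(s)$ by $z_s$ and summing gives $\ip{r_t}{z-z_t}=\sum_{I\notin\Cc}\sum_az_{Ia}d_t(Ia)$. The left side of \eqref{eq:cfr} is thus at most $\sum_{I\notin\Cc}\|R_T(I\cdot)^+\|_2$, and $\sum_I|\Ac_I|^{1/2}\le N$. \eop

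Fix an integer $k\ge0$ and set
\[
w_t:=t^k,\qquad W_t:=\sum_{j\le t}w_j,\qquad \bar z_t:=\frac1{W_t}\sum_{j\le t}w_jz_j,
\]
with $W_0=0$. The case $k=0$ is ordinary CFR, and $k=1$ is the linear CFR of \cite{BS19}. The three procedures differ only in their feedback. \emph{CFR-D} uses $r_t=w_tF_0(z_t)$. \emph{Two-belief CFR-AVG} takes a $0$-solution $\sigma_t$ at $\bar z_t$ and uses the counterfactual values of the profile $z_t\circ\sigma_t$, that is, the coefficients of the linear function
\begin{align}\label{eq:two}
z\mapsto\ip{r_t}{z}=w_t\ip{g(z_t\circ\sigma_t)}{z\circ\sigma_t}.
\end{align}
\emph{Modified CFR-AVG} uses
\begin{align}\label{eq:mod}
r_t=W_tF_{\tau_t}(\bar z_t)-W_{t-1}F_{\tau_{t-1}}(\bar z_{t-1}).
\end{align}
The procedure of \cite{BBLG20} is the case $\tau_t\equiv0$. A procedure is \emph{sound} if $\uExpl(\bar z_T)\to0$ in every game.

\section{Unsoundness under Exact Leaf Values}\label{sec:unsound}

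In both counterexamples, each player moves at most once below the trunk, and every such move is reached with positive probability. A $0$-solution is then the same as a Nash equilibrium of the leaf subgame.

\subsection{Modified CFR-AVG}\label{sec:matrix}

Let $A$ be a matrix game with $m$ rows and value $v$. Player 1 privately chooses a row in the trunk, and player 2 chooses a column in the continuation. A trunk profile is a distribution $x$ on the rows, and
\[
\uExpl(x)=v-\min_\beta\ip{x}{A\beta}.
\]
A $\tau$-solution at $\bar x_t$ is a distribution $\beta_t$ on the columns that minimizes $\ip{\bar x_t}{A\beta}-\tau\Ent(\beta)$, and the leaf values of the rows are $A\beta_t$. As player 2 has no trunk decision, simultaneous and alternating updates coincide, and so do normalized and counterfactual values.

\begin{Lemma}\label{lem:inflation}
Run modified CFR-AVG at a constant temperature $\tau\ge0$, and let $v_t:=\ip{\bar x_t}{A\beta_t}$. For every row $a$,
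\begin{align}\label{eq:inflation}
R_t(a)=W_t\big((A\beta_t)_a-v_t\big)+D_t,\qquad
D_t:=\sum_{j=2}^t\frac{W_jW_{j-1}}{w_j}\,\ip{\bar x_{j-1}-\bar x_j}{A(\beta_j-\beta_{j-1})}.
\end{align}
Every term of $D_t$ is nonnegative.
\end{Lemma}
\textbf{Proof.} Write $m_j$ for the inner product in the $j$-th term, so that
\[
m_j=\ip{\bar x_{j-1}}{A\beta_j}+\ip{\bar x_j}{A\beta_{j-1}}-v_j-v_{j-1}.
\]
Adding the optimality inequalities of $\beta_j$ and $\beta_{j-1}$ cancels the entropies and gives $m_j\ge0$. Since $w_jx_j=W_j\bar x_j-W_{j-1}\bar x_{j-1}$, we have
\begin{align*}
w_j\ip{r_j}{x_j}&=W_j^2v_j+W_{j-1}^2v_{j-1}-W_jW_{j-1}(v_j+v_{j-1}+m_j)\\
&=w_j(W_jv_j-W_{j-1}v_{j-1})-W_jW_{j-1}m_j.
\end{align*}
Hence $\sum_{j\le t}\ip{r_j}{x_j}=W_tv_t-D_t$. The claim follows from $\sum_{j\le t}r_j=W_tA\beta_t$. \eop

The regrets thus compare the rows against the latest response alone. All earlier responses survive only in a nonnegative offset common to all rows.

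\begin{Theorem}[Modified CFR-AVG is unsound]\label{thm:modified}
Run modified CFR-AVG with exact leaf values and any $k\ge0$.
\begin{itemize}
\item[(i)] Let $\beta^*$ be an optimal strategy of player 2, let $\Delta$ be the difference between the largest and smallest entries of $A$, and let $\kappa>0$. Suppose that for every column $c$ there is a row $a$ with $A_{ac}\ge v+\kappa$ and $(A\beta^*)_a\le v-\kappa$. If all the responses $\beta_t$ are pure, then every convex combination $x$ of the iterates satisfies $\uExpl(x)\ge\kappa^2/(m\Delta)$.
\item[(ii)] For Lebesgue-almost every matrix, the leaf equilibrium is unique and pure at every iteration.
\item[(iii)] For almost every matrix whose entries are within $1/4$ of those of
\[
A^\circ:=\begin{pmatrix}8&0\\0&8\\6&0\\0&6\end{pmatrix},
\]
we have $\uExpl(\bar x_T)\ge1/136$ for all $T\ge1$. One such matrix is obtained by adding any irrational number in $(0,1/4)$ to the first column of $A^\circ$.
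\end{itemize}
\end{Theorem}
\textbf{Proof.} (i) Let $\beta_t$ be the column $c$. It is a best response to $\bar x_t$, so $v_t\le v$, and $e_t:=v-v_t+D_t/W_t$ is nonnegative. By \eqref{eq:inflation}, $R_t(b)/W_t=A_{bc}-v+e_t$ for every row $b$. This is at most $\Delta+e_t$ for all rows, and at least $\kappa+e_t$ for the row $a$ given by the hypothesis. As $\kappa\le\Delta$,
\[
x_{t+1}(a)\ge\frac{\kappa+e_t}{m(\Delta+e_t)}\ge\frac{\kappa}{m\Delta}.
\]
The uniform iterate $x_1$ gives at least this probability to every row. No row earns more than $v$ against $\beta^*$. Hence $\ip{x_t}{A\beta^*}\le v-\kappa^2/(m\Delta)$ for all $t$, and the same holds for convex combinations.

(ii) Let $\mathcal X(A)$ be the set of averages that the update rule can generate from an arbitrary finite list of pure responses. This set is countable and contains $\bar x_1$. Add a constant $\gamma_c$ to each column $c$. This shifts all row entries of each $r_t$ by the same amount, so it changes neither the regrets nor $\mathcal X(A)$. Two distinct columns $c,c'$ are tied at a point of $\mathcal X(A)$ for only countably many values of $\gamma_c-\gamma_{c'}$. By Fubini's theorem, almost every matrix therefore has no tie on $\mathcal X(A)$. For such a matrix, induction on $t$ shows that $\bar x_t\in\mathcal X(A)$ and that $\beta_t$ is unique and pure.

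(iii) The value of $A^\circ$ is $4$. For the perturbed matrix, $v\le17/4$, while $A_{31},A_{42}\ge23/4$ and $\Delta\le17/2$. The mixture of rows 1 and 2 with weights $(7/8,1/8)$ exceeds row 3 by at least $1/2$ in each column, so $(A\beta^*)_3\le v-1/2$. Row 4 is symmetric. Parts (i) and (ii) now apply with $\kappa=1/2$. For the explicit matrix, $\mathcal X(A)=\mathcal X(A^\circ)$ consists of rational vectors, so the irrational shift excludes ties. \eop

\begin{Remark}
The result also holds, with half the constant, if the vectors \eqref{eq:mod} are passed to regret matching$^+$ \citep{T14}. That rule uses $R_t(a)-\min_{0\le j\le t}R_j(a)$ in place of $R_t(a)^+$. By \eqref{eq:inflation}, this number lies between $R_t(a)$ and $R_t(a)+\Delta W_t$, so the proof applies with $2\Delta$ in place of $\Delta$.
\end{Remark}

\subsection{Two-Belief CFR-AVG}\label{sec:two}

Consider the following game. Chance privately and independently makes each player \emph{early} or \emph{late}, with equal probabilities. An early player chooses a number in $\{-1,1\}$ in the trunk. A late player chooses a number in $\{-2,2\}$ in the continuation. Neither player observes anything about the other. Player 1 receives four times the product of the two numbers, unless both players are early, in which case the product is not paid. The early type of player 1 also has a third action $*$, which counts as the number $1$ and costs her $12$. Its only purpose is to move the uniform initial profile away from equilibrium.

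Let $\xi,\eta\in[-1,1]$ be the mean numbers of the early types of players 1 and 2. Let $a,b\in[-2,2]$ be those of the late types, and let $\rho$ be the probability of $*$. The expected payoff is
\begin{align}\label{eq:payoff}
ab+a\eta+\xi b-6\rho=(a+\xi)(b+\eta)-\xi\eta-6\rho.
\end{align}
For a fixed trunk profile, each of $a+\xi$ and $b+\eta$ ranges over an interval with $0$ in its interior. The leaf subgame thus has the unique equilibrium $a=-\xi$, $b=-\eta$. Against any profile, player 1 can earn $|\eta|$ by choosing $\xi'=-\mathrm{sign}(\eta)$, $a'=-\xi'$ and $\rho'=0$. In the same way, player 2 can hold the payoff to at most $-|\xi|$. Therefore
\begin{align}\label{eq:gapB}
\uExpl(z)\ge|\xi|+|\eta|.
\end{align}

\begin{Theorem}[Two-belief CFR-AVG is unsound]\label{thm:original}
Run CFR with the feedback \eqref{eq:two} and $k=0$ on this game. There is a constant $c>0$ such that $\uExpl(\bar z_T)\ge c$ for all $T\ge1$.
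\end{Theorem}
\textbf{Proof.} In this proof, $|\cdot|$ is the Euclidean norm and $C$ denotes absolute constants. Set
\[
u_t:=(\xi_t,\eta_t),\qquad Z_t:=\sum_{j\le t}u_j,\qquad G_t:=\sum_{j\le t}\frac{JZ_j}{j},\qquad J(x,y):=(-y,x).
\]

\emph{Step 1: the dynamics.} At iteration $t$, the number $e\in\{-1,1\}$ has counterfactual value $-e\bar\eta_t$ for player 1 and $e\bar\xi_t$ for player 2. The action $*$ has value $-\bar\eta_t-6$. Consequently, the regrets of player $i$ for the numbers $\pm1$ have the form $B^i_t\pm G^i_t$.

We have $u_1=(1/3,0)$ and $G_1=(0,1/3)$. The first regrets are $(2,2,-4)$ for the actions $(1,-1,*)$ of player 1 and $(1/3,-1/3)$ for the actions $(1,-1)$ of player 2. By Lemma \ref{lem:cfr}, each player has a positive regret at all later times. In an iteration where $*$ has probability zero, its regret decreases by at least $4$. It follows by induction that $*$ is never played again.

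Lemma \ref{lem:cfr} now gives $1/(3\sqrt2)\le B^i_t+|G^i_t|\le C\sqrt t$. Regret matching on two actions reads
\[
u^i_{t+1}=\frac{G^i_t}{n^i_t},\qquad n^i_t:=\max\{|G^i_t|,B^i_t\}\ge\frac1{6\sqrt2}>\frac19.
\]
Let $h_t:=\ip{u_{t+1}}{G_t}=\sum_in^i_t(u^i_{t+1})^2=\sum_i(G^i_t)^2/n^i_t$. Then $h_t\ge0$ and
\begin{align}\label{eq:h}
|u_{t+1}|\le3\min\{1,\sqrt{h_t}\},\qquad |G_t|\le C\big(h_t+t^{1/4}\sqrt{h_t}\big).
\end{align}

\emph{Step 2: a monotone quantity.} Let $\Phi_t:=\ip{Z_t}{G_t}$. Since $\ip{Z}{JZ}=0$,
\[
\Phi_{t+1}-\Phi_t=\ip{Z_{t+1}}{G_t}-\ip{Z_t}{G_t}=h_t\ge0,\qquad \Phi_1=0,\qquad\Phi_2=\frac13.
\]
Put $f(T):=\Phi_T/T^2$. As $|G_T|\le\sqrt2\,T$, the bound \eqref{eq:gapB} gives $\uExpl(\bar z_T)\ge|Z_T|/T\ge f(T)/\sqrt2$. Also $|Z_1|=1/3$. It suffices to show that $\inf_{T\ge2}f(T)>0$.

\emph{Step 3: comparison of $T$ and $3T$.} Fix $T\ge2$, let $\theta:=3\Phi_{3T}/T$, and suppose that $\theta\le T$, or equivalently $f(3T)\le1/27$. Let $L$ be an integer with $1\le L\le T$. By averaging over $j\in\{T,\dots,2T-1\}$, there is a $j$ in this range with
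\begin{align}\label{eq:goodj}
h_j+h_{j+L}+\frac1L\sum_{t=j}^{j+L-1}h_t\le\theta.
\end{align}
For $j<t\le j+L$, the bounds \eqref{eq:h} and \eqref{eq:goodj} and the Cauchy--Schwarz inequality give $|Z_t-Z_j|\le3L\min\{1,\sqrt\theta\}$. Moreover, $G_{j+L}-G_j=J\sum_{t=j+1}^{j+L}Z_t/t$, and the coefficients $1/t$ sum to at least $L/(3T)$. Hence
\begin{align}\label{eq:Z}
|Z_j|\le\frac{3T}{L}\big(|G_j|+|G_{j+L}|\big)+3L\min\{1,\sqrt\theta\}.
\end{align}
We combine this with $\Phi_T\le\Phi_j\le|Z_j||G_j|$.

If $\theta\le\sqrt T$, take $L=\lceil T^{5/8}\rceil$. By \eqref{eq:h}, both $|G_j|$ and $|G_{j+L}|$ are at most $CT^{1/4}\sqrt\theta$. Then \eqref{eq:Z} gives $|Z_j|\le CT^{5/8}\sqrt\theta$, and so $\Phi_T\le CT^{7/8}\theta$.

If $\sqrt T<\theta\le T$, take $L=\lceil\sqrt{T\theta}\,\rceil$. Now $|G_j|$ and $|G_{j+L}|$ are at most $C\theta$, so $|Z_j|\le C\sqrt{T\theta}$ and $\Phi_T\le C\sqrt{T\theta}\,\theta$.

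Since $\theta=27\,Tf(3T)$, the two cases yield an absolute constant $C_1$ such that
\begin{align}\label{eq:scale}
f(T)\le C_1\max\big\{T^{-1/8},\sqrt{f(3T)}\big\}\,f(3T)\qquad\text{whenever }f(3T)\le\frac1{27}.
\end{align}

\emph{Step 4: conclusion.} Choose $T_0\ge2$ with $C_1T_0^{-1/8}\le1$, and let $c_0:=\min\{1/27,C_1^{-2}\}$. By \eqref{eq:scale}, $f(3T)\ge\min\{f(T),c_0\}$ for all $T\ge T_0$. Thus $f(3^\ell T_0)\ge c_1:=\min\{f(T_0),c_0\}>0$ for all $\ell\ge0$. As $\Phi$ is nondecreasing, $f(T)\ge c_1/9$ for $T\ge T_0$, and $f(T)\ge1/(3T_0^2)$ for $2\le T<T_0$. \eop

\begin{Remark}
In this game, the value of a trunk action under a given continuation policy does not depend on the trunk strategy of the opponent. The simpler feedback $r_t=F_0(\bar z_t)$ therefore produces the same iterates and is also unsound.
\end{Remark}

\begin{Remark}
The two failures have different causes. The two-belief version solves the matrix games of Section \ref{sec:matrix}, where it is the conversion of \cite{C19} applied to a concave maximization problem. The modified version solves the game \eqref{eq:payoff}, where the differences in \eqref{eq:mod} recover ordinary CFR on the payoff $-\xi\eta-6\rho$. Differencing removes the lag caused by averaging, but it magnifies the jumps of the leaf values. The next section removes the jumps.
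\end{Remark}

\section{Soundness under Entropy Regularization}\label{sec:sound}

\subsection{The Algorithm and Its Convergence}

Choose a nonincreasing sequence $\lambda_t\in(0,1]$, and let the temperature be its running average,
\begin{align}\label{eq:tau}
\tau_t:=\frac1{W_t}\sum_{j\le t}w_j\lambda_j.
\end{align}
Then $\tau_t$ is nonincreasing. A constant sequence gives a constant temperature, and $\lambda_t=t^{-1/2}$ gives $t^{-1/2}\le\tau_t\le2(k+1)t^{-1/2}$. Algorithm \ref{algo} makes one query per iteration, always at the average profile. The trunk is not regularized.

\begin{algorithm}[hbtp]
\caption{Modified CFR-AVG with Regularized Leaves}\label{algo}
\textbf{Inputs}: weights $w_t=t^k$ and a nonincreasing sequence $\lambda_t\in(0,1]$.

\textbf{Required program}: a leaf evaluator $(z,\tau)\mapsto F_\tau(z)$.
\begin{algorithmic}
\FOR{$t=1$ \TO $T$}
\STATE Obtain $z_t$ by regret matching, and update $\bar z_t$ and $\tau_t$.
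\STATE Query $F_t:=F_{\tau_t}(\bar z_t)$.
\STATE Update the regrets with $r_t=W_tF_t-W_{t-1}F_{t-1}$.
\ENDFOR
\STATE Play $\bar z_T$ in the trunk, and the $\tau_T$-solution $\sigma_T$ at $\bar z_T$ below it.
\end{algorithmic}
\end{algorithm}

For the rest of this subsection, the terminal payoffs lie in $[-1,1]$, so the entries of $A$ do too. The letter $C$ denotes constants bounded by a fixed polynomial in $N$ and $k$. Let $\sigma_t$ be the solution used at iteration $t$, and write
\[
\zeta_t:=\bar z_t\circ\sigma_t,\qquad \psi_t:=\psi(\zeta_t),\qquad K_t:=K(\zeta_t\|\sigma_{t-1}),\qquad K_1:=0.
\]
The feedback $r_t$ can be much larger than $w_t$, so Lemma \ref{lem:cfr} alone does not give the rate we seek. The next two lemmas show that the same quantity $K_t$ controls both a gain and a loss. A change of the leaf solution lowers the realized reward, which helps, and it enlarges the feedback, which hurts. Neither lemma depends on how the iterates $z_t$ are chosen.

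\begin{Lemma}\label{lem:gain}
Let $\mathcal D_T:=\sum_{t=2}^T(W_tW_{t-1}/w_t)\,\tau_{t-1}K_t$. Then
\begin{align}\label{eq:gain}
W_T\,\Expl(\zeta_T)+\mathcal D_T\le\max_z\sum_{t=1}^T\ip{r_t}{z-z_t}+NW_T\tau_T.
\end{align}
\end{Lemma}
\textbf{Proof.} Since $w_tz_t=W_t\bar z_t-W_{t-1}\bar z_{t-1}$,
\[
w_t\ip{r_t}{z_t}=W_t^2\ip{F_t}{\bar z_t}+W_{t-1}^2\ip{F_{t-1}}{\bar z_{t-1}}-W_tW_{t-1}\big(\ip{F_t}{\bar z_{t-1}}+\ip{F_{t-1}}{\bar z_t}\big).
\]
Lemma \ref{lem:pdl} gives $\ip{F_t}{\bar z_t}=\tau_t\psi_t$ and, for $t\ge2$,
\begin{align*}
\ip{F_t}{\bar z_{t-1}}&\ge\ip{g(\zeta_t)}{\zeta_{t-1}}+\tau_t\psi_{t-1},\\
\ip{F_{t-1}}{\bar z_t}&=\ip{g(\zeta_{t-1})}{\zeta_t}+\tau_{t-1}\psi_t+\tau_{t-1}K_t.
\end{align*}
The two payoff terms cancel by \eqref{eq:g}. The four entropy terms factor as
\[
(W_t\tau_t-W_{t-1}\tau_{t-1})(W_t\psi_t-W_{t-1}\psi_{t-1}),
\]
and the first factor equals $w_t\lambda_t$ by \eqref{eq:tau}. Dividing by $w_t$ and summing, we obtain
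\[
\sum_{t=1}^T\ip{r_t}{z_t}+\mathcal D_T\le\sum_{t=1}^T\lambda_t(W_t\psi_t-W_{t-1}\psi_{t-1})
=\lambda_TW_T\psi_T+\sum_{t<T}(\lambda_t-\lambda_{t+1})W_t\psi_t.
\]
The coefficients of the $\psi_t$ on the right are nonnegative and sum to $W_T\tau_T$. The right side is thus at most $NW_T\tau_T$. Finally, $\sum_{t\le T}r_t=W_TF_T$, and $\max_z\ip{F_T}{z}\ge\Expl(\zeta_T)$ by Lemma \ref{lem:pdl}. \eop

\begin{Lemma}\label{lem:loss}
For all $t\ge1$, we have $\|r_t\|_1\le C\big(w_t+W_{t-1}\sqrt{K_t}\big)$.
\end{Lemma}
\textbf{Proof.} In \eqref{eq:backup}, $V(I)$ is $1$-Lipschitz in $Q(I\cdot)$ for the maximum norm and $\log|\Ac_I|$-Lipschitz in $\tau$. All values vanish when $g=0$ and $\tau=0$. Backward induction therefore gives $\|F_t\|_1\le\|g(\zeta_t)\|_1+N\tau_t\le C$, which settles the case $t=1$. For $t\ge2$, it also gives
\begin{align}\label{eq:Flip}
\|F_t-F_{t-1}\|_1\le N^2\|\zeta_t-\zeta_{t-1}\|_\infty+N(\tau_{t-1}-\tau_t).
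\end{align}
Each coordinate of $z\circ\sigma$ is a coordinate of $z$ times a product of action probabilities. Exchanging the factors one at a time, we find
\begin{align*}
\|\zeta_t-\zeta_{t-1}\|_\infty
&\le\|\bar z_t\circ\sigma_t-\bar z_t\circ\sigma_{t-1}\|_\infty+\|\bar z_t-\bar z_{t-1}\|_\infty\\
&\le\sum_{I\in\Cc}(\zeta_t)_{p(I)}\|\sigma_{t,I}-\sigma_{t-1,I}\|_1+\frac{w_t}{W_t}
\le\sqrt{2NK_t}+\frac{w_t}{W_t}.
\end{align*}
The last step uses the Cauchy--Schwarz and Pinsker inequalities. Furthermore, \eqref{eq:tau} gives $W_{t-1}(\tau_{t-1}-\tau_t)=w_t(\tau_t-\lambda_t)\le w_t$. Substitute these bounds into \eqref{eq:Flip} and use $r_t=w_tF_t+W_{t-1}(F_t-F_{t-1})$. \eop

To cover learnt value functions, we allow CFR to receive $r_t+\varepsilon_t$ in place of $r_t$, with arbitrary error vectors $\varepsilon_t$.

\begin{Theorem}[Soundness with regularized leaves]\label{thm:sound}
In every game and for every $T\ge1$, Algorithm \ref{algo} satisfies
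\begin{align}\label{eq:main}
\Expl(\bar z_T\circ\sigma_T)\le C\Big(\frac1{\sqrt T}+\tau_T+\frac1{\tau_TT}+\frac1{W_T}\sum_{t=1}^T\|\varepsilon_t\|_1\Big).
\end{align}
In particular, if $\lambda_t=t^{-1/2}$ and there are no errors, then $\Expl(\bar z_T\circ\sigma_T)\le C/\sqrt T$ for all $T\ge1$.
\end{Theorem}
\textbf{Proof.} Apply \eqref{eq:cfr} to the vectors $r_t+\varepsilon_t$. Since $\|z-z_t\|_\infty\le1$,
\[
\max_z\sum_{t=1}^T\ip{r_t}{z-z_t}\le N\Big(\sum_{t=1}^T\|r_t\|_1^2\Big)^{1/2}+(N+1)\sum_{t=1}^T\|\varepsilon_t\|_1.
\]
As $w_t\le w_T$ and $\tau_{t-1}\ge\tau_T$, we have $\sum_{t\le T}W_{t-1}^2K_t\le w_T\mathcal D_T/\tau_T$. Lemma \ref{lem:loss} and the inequality $xy\le x^2+y^2/4$ then yield
\[
N\Big(\sum_{t=1}^T\|r_t\|_1^2\Big)^{1/2}\le Cw_T\sqrt T+C\sqrt{\frac{w_T\mathcal D_T}{\tau_T}}
\le Cw_T\sqrt T+\mathcal D_T+\frac{C^2w_T}{4\tau_T}.
\]
When this is inserted into \eqref{eq:gain}, the term $\mathcal D_T$ cancels. Dividing by $W_T\ge w_TT/(k+1)$ gives \eqref{eq:main}. \eop

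\begin{Remark}
The bound for CFR-D concerns the average iterate, whereas its queries are made at the current iterates. In Theorem \ref{thm:sound}, the $t$-th query is itself made at a profile with exploitability $O(t^{-1/2})$, and consecutive queried profiles differ by $O(1/t)$. These are the properties for which CFR-AVG was proposed. The theorem also shows that solving the regularized leaves at the final beliefs is safe after finitely many iterations, with no factor exponential in $1/\tau$. \cite{SDLWKB23} obtain a conclusion of this kind for exact regularized equilibria.
\end{Remark}

\begin{Remark}\label{rmk:error}
Suppose that a network returns $F_\tau(z)+E(z,\tau)$ with $\|E\|_1\le\delta$. If, in addition,
\[
\|E(z,\tau)-E(z',\tau')\|_1\le\delta\big(\|z-z'\|_\infty+|\tau-\tau'|\big),
\]
then $\|\varepsilon_t\|_1\le3\delta w_t$. With $\lambda_t=t^{-1/2}$, the bound \eqref{eq:main} becomes $C(\delta+T^{-1/2})$, as in \cite{M17}. Without the Lipschitz condition, we only have $\|\varepsilon_t\|_1\le2\delta W_t$. The bound is then $C(\delta T+T^{-1/2})$, and stopping at $T\approx\delta^{-2/3}$ gives $C\delta^{1/3}$. In this respect our guarantee is weaker than the one for CFR-D.
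\end{Remark}

\subsection{A Lower Bound for Small Temperatures}

One may hope that any positive temperature suffices, since it already makes the leaf values continuous. The next result shows that the term $1/(\tau T)$ in \eqref{eq:main} reflects the behavior of the algorithm.

\begin{Theorem}[Price of a small temperature]\label{thm:tight}
Let $n\ge2000$ be an integer and let $0<\tau\le1/(400\,n\log n)$. There is a $4\times2$ matrix game with entries in $[-1,1]$ on which Algorithm \ref{algo}, with $k=0$ and constant temperature $\tau$, satisfies
\[
\uExpl(\bar x_T)\ge\frac{n}{25600\,T}\qquad\text{for all }T\ge2n.
\]
\end{Theorem}
\textbf{Proof.} Set $\delta:=1/3200$ and $\alpha:=\delta/(10n)$. For $\gamma\in[1/2,1]$, let rows 1 and 2 be $(\alpha,\alpha+\gamma-1)$ and $(0,\gamma)$. Let rows 3 and 4 be rows 1 and 2 with $\delta$ subtracted from each entry. Write $\mu_t:=\bar x_t(1)+\bar x_t(3)$. The second column has probability
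\[
b_t=\big(1+e^{(\gamma-\mu_t)/\tau}\big)^{-1}
\]
under $\beta_t$. Since the feedback telescopes,
\begin{align}\label{eq:diffs}
R_t(1)-R_t(2)=t(\alpha-b_t),\qquad R_t(3)=R_t(1)-\delta t,\qquad R_t(4)=R_t(2)-\delta t.
\end{align}

\emph{Step 1: a slow drift.} Consider an auxiliary run of $n$ iterations in which $b_t$ is replaced by $\min\{b_t,n^{-4}\}$. The identities \eqref{eq:diffs} hold with the truncated values. As $n^{-3}\le\alpha/100$, we have $r_t(1)-r_t(2)\in[0.99\alpha,1.01\alpha]$ and $R_t(1)-R_t(2)\in[0.99\alpha t,\alpha t]$ for $t\le n$.

Let $S_t:=R_t(1)+R_t(2)$, so that $S_1=\delta$. Suppose that $t<n$ and $S_t\in[0.98\delta,\delta]$. Then $R_t(1)$ and $R_t(2)$ lie in $(0,\delta)$, and the other two regrets are negative. Therefore
\[
x_{t+1}=\Big(\frac12+y_{t+1},\frac12-y_{t+1},0,0\Big),\qquad
y_{t+1}=\frac{R_t(1)-R_t(2)}{2S_t}\in\Big[\frac{0.049\,t}{n},\frac{0.052\,t}{n}\Big].
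\]
Also $S_{t+1}-S_t=-2y_{t+1}(r_{t+1}(1)-r_{t+1}(2))\in[-0.11\alpha,0]$. Since $0.11\alpha n<0.02\delta$, induction shows that these bounds hold for all $t<n$. With $\mu_1=1/2$, they give $\mu_t\le1/2+0.026\,t/n$, and hence
\begin{align}\label{eq:speed}
\mu_{t+1}-\mu_t=\frac{1/2+y_{t+1}-\mu_t}{t+1}\ge\frac{0.023\,t}{n(t+1)}\ge\frac1{100n},\qquad1\le t<n.
\end{align}

\emph{Step 2: a jump at time $n$.} In the auxiliary run, $\mu_n$ is a continuous function of $\gamma$ with values in $[1/2,1]$. Choose $\gamma$ with $\mu_n=\gamma$. For $t<n$, the bound \eqref{eq:speed} shows that the untruncated $b_t$ is at most $e^{-1/(100n\tau)}\le n^{-4}$. The truncation is thus inactive before time $n$, and the true run has the same iterates $x_1,\dots,x_n$. In the true run, $b_n=1/2$. The $n$-th term of \eqref{eq:inflation} then gives
\[
D_n\ge n(n-1)(\mu_n-\mu_{n-1})(b_n-b_{n-1})\ge\frac n{800}=4\delta n.
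\]

\emph{Step 3: the dominated rows return.} For $n\le t<2n$, Lemma \ref{lem:inflation} gives $\max_aR_t(a)\ge D_t\ge D_n\ge2\delta t$. By \eqref{eq:diffs}, row 3 or row 4 has at least half of the largest regret, so it has probability at least $1/8$ under $x_{t+1}$. For $T\ge2n$, rows 3 and 4 thus have mass at least $n/(8T)$ under $\bar x_T$. Moving this mass to rows 1 and 2 raises the payoff against each column by at least $\delta n/(8T)$, which proves the claim. \eop

\begin{Remark}
For small $\tau$, the choice $n=\lfloor1/(400\,\tau\log(1/\tau))\rfloor$ gives a lower bound of order $1/(\tau T\log(1/\tau))$ for all $T\ge2n$. The choice $T=2n$ shows that the worst-case exploitability is bounded below by a constant when $\tau\le1/(200\,T\log T)$. By Theorem \ref{thm:sound}, it tends to zero, uniformly over games of bounded size, when $\tau\to0$ and $\tau T\to\infty$. The critical temperature is therefore $1/T$ up to a logarithm.
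\end{Remark}

\section{Conclusion}\label{sec:conclusion}

This paper has determined whether depth-limited CFR may evaluate its leaves at average beliefs. With exact equilibrium values, neither version of CFR-AVG is sound: the modified version keeps playing dominated actions, and the two-belief version fails even when the leaf equilibrium is unique and affine. With entropy-regularized values, the modified version converges in every game at the rate of CFR-D, and its queried profiles converge at that rate too. The counterexamples concern guarantees for general games and do not contradict the performance in poker reported by \cite{BBLG20}.

Three questions remain. First, we do not know whether a method that queries only average beliefs can have an error linear in the uniform error of the value network; see Remark \ref{rmk:error}. Second, Theorems \ref{thm:original} and \ref{thm:sound} are proved for simultaneous updates, and alternating updates need a separate analysis. Third, our results treat one search with a given leaf evaluator. It would be useful to analyze the self-play loop that trains a regularized evaluator from the outputs of the search.

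\end{document}
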